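# Markov Link Intervals for large alphabets and continuous measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

One dataset holds $n$ draws of $(L,X)$, another holds $m$ draws of $(L,Y)$, and $L$ and $Y$ are independent given $X$. Loper et al. bounded the link from $X$ to $Y$ with a likelihood envelope, and proved asymptotic coverage and concentration for fixed finite alphabets and comparable sample sizes. We construct a different confidence set, for any fixed finite tabulation of the three variables. It is valid at all sample sizes and for every distribution of $X$.

Suppose that $L$ and $Y$ have fixed finite alphabets, that $X$ takes $N_X$ values, and that a uniform margin condition holds. Then our set exceeds the identified set by $O(\sqrt{N_X/(n\log N_X)}+1/\sqrt m)$, without knowledge of $N_X$. We prove a matching lower bound for binary $L,Y$ and all large $N_X$. In that setting the sharp bounds can be learned exactly when $m\to\infty$ and $N_X=o(n\log n)$, whereas a likelihood envelope with any threshold can fail once $N_X$ is of order $n$.

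For measurements in arbitrary standard Borel spaces, we find the smallest limit that a distribution-free confidence set can have, and attain it. Conditional independence can be used on the atoms of $X$ and nowhere else.

## 1 Introduction

When two quantities $X$ and $Y$ are never measured on the same individual, their joint distribution can usually only be bounded. A third variable $L$, recorded in both datasets, tightens the bounds [2, 3]. Loper et al. [1] studied the case in which $L$ and $Y$ are independent given $X$. Their Markov Link Intervals are projections of the set of parameters whose log-likelihood is within $\log(n+m)$ of the maximum. Their main result, Theorem 4, says that this set asymptotically contains the truth and concentrates on the true distribution of the observables. It requires fixed finite alphabets and bounded $|\log(n/m)|$, and gives no rate. They leave continuous measurements open.

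Much more is now known in fixed dimension, where the sharp bounds are values of linear programs with estimated coefficients. Expanded level sets of a criterion function were analyzed in [4]. Voronin [5] gives a pointwise root-$n$ estimator of such values, Cox, Shi and Shimizu [6] give uniformly valid tests under a rank condition, and Budanova and Mbakop [7] obtain root-$n$ intervals without constraint qualifications. Bai et al. [8] prove uniform asymptotic validity of a feasibility test while the dimension grows. Finite-sample likelihood thresholds are available from [9]. To our knowledge, this literature does not determine how the best possible interval depends on the number $N_X$ of values of $X$.

That dependence matters because $X$ cannot simply be coarsened. Independence given a fine cell-type does not imply independence given a broad class, so making the assumption credible tends to make $X$ rich. Two obstacles follow. Rare values of $X$ look more informative about $L$ in a sample than they really are, which widens likelihood intervals. And continuous values never repeat, so the sample cannot rule out that they determine $L$.

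We construct one confidence set that addresses both. It has finite-sample coverage for every distribution of $X$. When $L$ and $Y$ have fixed finite alphabets and a uniform margin condition holds, its excess over the identified set has order at most $\sqrt{N_X/(n\log N_X)}+1/\sqrt m$. This order is optimal already for binary $L,Y$. In particular, the sharp bounds can be learned with fewer observations than cell-types, where the likelihood envelope can fail. For general measurement spaces we determine the limit of distribution-free inference exactly.

We build on several earlier ideas.

- The logarithmic gain for large alphabets is known from functional estimation [10]. The closest results are those of Jiao, Han and Weissman [11] for the $L_1$ distance and of Hao and Orlitsky [12] for Lipschitz additive functionals. They give the rate $\sqrt{N/(n\log n)}$ for alphabet size $N$ when $\log n\asymp\log N$, with two-sided bias bounds. Our estimator has nonnegative bias for every distribution, so no bound on the alphabet is needed for coverage. It is also uniform over a family of functionals, and needs no relation between $n$ and $N$.
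- Unbiased estimation of a Fourier approximation, and lower bounds from two nearly indistinguishable priors, appear in Lepski, Nemirovski and Spokoiny [13]. We also use deconvolution kernels [14].
- Support functions [15] and conservative dual bounds [16] are established tools in partial identification.
- Lemma 1 uses the resampling argument found in Barber [17], and is related to the hardness of testing conditional independence [18].

## 2 Formal problem statement and notation

Call a law of $(L,X,Y)$ *Markov* if $L$ and $Y$ are independent given $X$. The true law $P$ is Markov. We observe independent datasets $\mathcal D^X$ and $\mathcal D^Y$, consisting of $n\ge1$ i.i.d. draws from $P_{LX}$ and $m\ge1$ i.i.d. draws from $P_{LY}$.

Until Theorem 6, $L$ and $Y$ take finitely many values, $N_L$ and $N_Y$ respectively. The variable $X$ takes values in any standard Borel space. Write $p(x)=P(X=x)$, and let $A=\{x:p(x)>0\}$ be the set of atoms. Let $\pi$ be the law of $L$. For discrete $X$ we write $P(\ell,x,y)=\pi_\ell\alpha_{\ell x}\beta_{xy}$, as in [1].

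Fix a measurable labeling $g$ of the values of $X$ by $\{1,\dots,N_G\}$. The *table* of a law $Q$ is the probability array
$$\tau(Q)_{\ell jy}=Q(L=\ell,\ g(X)=j,\ Y=y).$$
If $X$ is finite and $g$ is the identity, the table is the whole joint law. If $g$ is the indicator of one value $x$, then $N_G=2$ and the table determines the row $\beta_{x,\cdot}$. Conditional independence is always assumed given $X$, not given $g(X)$.

We write $\tau^{LY}$ for the $(L,Y)$ marginal of a table. Distances between tables are in $\ell_1$, and $|\cdot|$ is the Euclidean norm. **Constants $C,C_0,C_1$ depend only on $N_L,N_G,N_Y$.**

Call $Q$ *Markov on atoms* if $L$ and $Y$ are independent given $X=x$ whenever $Q(X=x)>0$. Define
$$\mathcal Z=\{\tau(Q):Q\text{ is Markov on atoms},\ Q_{LX}=P_{LX}\},\qquad \Theta=\{\tau\in\mathcal Z:\tau^{LY}=P_{LY}\}.$$
The set $\Theta$ contains $\tau(P)$. For discrete $X$ it is exactly the identified set, that is, the set of tables of Markov laws observationally equivalent to $P$. For atomless $X$ it is the identified set one would have without conditional independence. Its dilations are
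$$\Theta(r,r')=\{\text{tables }\tau:\ \operatorname{dist}(\tau,\mathcal Z)\le r,\ \ \|\tau^{LY}-P_{LY}\|_1\le r'\}.$$

We say that $P$ has *margin* $\sigma>0$ if every real $N_L\times N_Y$ array with row sums $\pi$, within distance $\sigma$ of $P_{LY}$, equals $\tau^{LY}$ for some $\tau\in\mathcal Z$. The hypotheses of Theorem 3 of [1], namely positive $\pi$ and $\beta$ and linearly independent rows of $\alpha$, give a positive margin: perturb $\beta$ using a right inverse of $\alpha$. Coverage will never require a margin.

For lower bounds we use the class $\mathcal P(N_X)$ of Markov laws with $L,Y\in\{0,1\}$ and margin $1/8$, in which $X$ ranges over a fixed set of size $N_X$ and a distinguished value $\star$ has probability $1/4$. We write $\beta^-(P)$ for the lower end of the identified interval for $\beta_{\star,1}$. All procedures may be randomized.

## 3 Markov Link Intervals without a fixed alphabet

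We begin with three limitations. The first shows that $\Theta$ is the smallest set one can aim for.

**Lemma 1 (Only atoms help).** *Suppose a confidence set contains the true table with probability at least $1-\delta$ under every Markov law. Then, under every Markov $P$, it contains each given $\tau\in\Theta$ with probability at least $1-\delta$.*

The second concerns the likelihood envelope. Whatever its positive threshold, the envelope contains every maximum likelihood estimate, and these can already be too widely spread.

**Lemma 2 (Failure of likelihood envelopes).** *There are laws in $\mathcal P(N+3)$, one for each $N$, with $\beta^-=1/2$ and the following property. If $n,m\to\infty$ with $n\le\lambda N$ for a fixed $\lambda$, then with probability tending to one some maximum likelihood estimate has $\hat\beta_{\star,1}\le\frac12-\frac15e^{-\lambda/16}$.*

The third applies to every method.

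**Theorem 3 (Lower bound on excess length).** *There are absolute constants $c>0$ and $N_0$ such that the following holds for all $N_X\ge N_0$, $n,m\ge1$ and $\delta<1/4$. Suppose $\hat\beta^-\le\beta_{\star,1}$ with probability at least $1-\delta$ throughout $\mathcal P(N_X)$. Then for some $P\in\mathcal P(N_X)$, with probability greater than $1/2$,*
$$\beta^-(P)-\hat\beta^-\ \ge\ c\min\Big\{1,\ \sqrt{\frac{N_X}{n\log N_X}}+\frac1{\sqrt m}\Big\}.$$

To attain these limits we work with the support function $s(a)=\max_{\tau\in\mathcal Z}\langle a,\tau\rangle$. Here and below, $a$ ranges over arrays with entries in $[-1,1]$. For each integer $t\ge1$, Appendix A constructs from $\mathcal D^X$ an estimator $\hat s_t(a)$ whose mean is never below $s(a)$. Increasing $t$ trades variance for bias.

Fix $\delta\in(0,1)$, put $\Lambda=\log(8/\delta)$, and let $\hat P_{LY}$ be the empirical law of $\mathcal D^Y$. Define $\hat\Theta$ as the convex set of tables satisfying
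$$\|\tau^{LY}-\hat P_{LY}\|_1\le\sqrt{N_LN_Y/m}+\sqrt{2\Lambda/m},\tag{1}$$
$$\langle a,\tau\rangle\le\hat s_t(a)+C_0\Lambda e^{6t}/\sqrt n\qquad\text{for all }a\text{ and }t.\tag{2}$$
The constant $C_0$ is fixed in the proof. Neither constraint involves the number of values of $X$.

**Theorem 4 (Finite-sample coverage and concentration).** *For every Markov $P$ with finite-valued $L,Y$, and all $n,m\ge1$, with probability at least $1-\delta$,*
$$\Theta\ \subseteq\ \hat\Theta\ \subseteq\ \Theta(r,r'),$$
*where $r'=C\sqrt{\Lambda/m}$ and*
$$r=C\min_{t\in\{1,2,\dots\}}\Big\{\sum_{x\in A}\min\Big(p(x),\sqrt{\frac{p(x)}{nt}}\Big)+\frac{\Lambda e^{6t}}{\sqrt n}\Big\}.$$
*If $X$ takes at most $N_X$ values, where $N_X\ge2$, then $r\le C\Lambda\sqrt{N_X/(n\log N_X)}$.*

To recover the setting of [1], take finite $X$, positive $\pi$, $g$ equal to the identity, and $\delta=1/\min(n,m)$. Keep the parameters whose tables lie in $\hat\Theta$. Their $(L,X)$ and $(L,Y)$ marginals are within $r$ and $r'$ of the truth. Both conclusions of Theorem 4 of [1] therefore hold for the new set, with a rate and with no condition on $n/m$.

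We define the Markov Link Interval for $P(Y=y\mid g(X)=j)$ as the range of
$$\sum_\ell\tau_{\ell jy}\Big/\sum_{\ell,y'}\tau_{\ell jy'}$$
over $\hat\Theta$. We report $[0,1]$ if $\hat\Theta$ is empty or the denominator can vanish. Let $D$ be the Pompeiu–Hausdorff distance between $\hat\Theta$ and $\Theta$.

**Corollary 5 (Convergence of the intervals).** *Fix any $P$ as in Theorem 4. If $n,m\to\infty$ and $\delta=1/\min(n,m)$, then $D\to0$ in probability. For all $n,m,\delta$, the following hold on the event of Theorem 4.*

1. *If $P$ has margin $\sigma$, then $D\le r+2(r+r')/\sigma$.*
2. *If $X$ takes finitely many values, then $D\le C_P(r+r')$ for a constant $C_P$ depending on $P$ and $g$. No margin is needed.*
3. *If $P(g(X)=j)>0$, the Markov Link Interval contains the range of the same ratio over $\Theta$, and exceeds it at each end by at most $2D/P(g(X)=j)$.*

Take $g$ to be the indicator of $\star$ and fix $\delta<1/4$. Parts 1 and 3 then match Theorem 3. For all $n,m$ and all $N_X\ge N_0$, the minimax median excess length over $\mathcal P(N_X)$ has exact order
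$$\min\Big\{1,\ \sqrt{\frac{N_X}{n\log N_X}}+\frac1{\sqrt m}\Big\}.$$
It tends to zero if and only if $m\to\infty$ and $N_X=o(n\log n)$.

Finally, let $L$ and $Y$ also take values in standard Borel spaces. Fix finite measurable labelings $L^{(1)},Y^{(1)}$ of them, and let $\tau(Q)$ be the law of $(L^{(1)},g(X),Y^{(1)})$. Let $\Theta$ consist of the tables of laws $Q$ that are Markov on atoms and have the full marginals $Q_{LX}=P_{LX}$ and $Q_{LY}=P_{LY}$.

**Theorem 6 (General measurement spaces).** *Lemma 1 remains true in this setting. Conversely, there is a confidence set $\hat\Theta_\infty$ that contains all of $\Theta$ with probability at least $1-\delta$, for every Markov $P$ and all $n,m$. For each fixed $P$, if $n,m\to\infty$ and $\delta=1/\min(n,m)$, its Pompeiu–Hausdorff distance to $\Theta$ tends to zero in probability.*

Thus continuous $L$ and $Y$ need no regularity conditions when $X$ is discrete. When $X$ is atomless, conditional independence alone cannot shorten a distribution-free interval below the bounds that ignore it.

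## 4 An example with many rare cell-types

The following family illustrates the results and is used in the lower bounds. Let $L$ be uniform on $\{0,1\}$. There are three common types $\star,\bullet,\circ$ and $N$ rare types. For a probability vector $\nu$ on the rare types, set $\alpha$ as follows.

| | $\star$ | $\bullet$ | $\circ$ | rare type $x$ |
|---|---|---|---|---|
| $L=0$ | $0$ | $1/2$ | $3/8$ | $1/(8N)$ |
| $L=1$ | $1/2$ | $0$ | $3/8$ | $\nu_x/8$ |

Let $Y$ be binary, and abbreviate $\beta_x=\beta_{x,1}$ and $\gamma_\ell=P(Y=1\mid L=\ell)$. Fix $\gamma_0=1/4$ and $\gamma_1\in[3/8,1/2]$. Put $T(\nu)=\frac12\sum_x|\nu_x-1/N|$. Every compatible $\beta$ satisfies
$$\gamma_1-\gamma_0=\frac{\beta_\star-\beta_\bullet}2+\frac18\sum_x\Big(\nu_x-\frac1N\Big)\beta_x\le\frac{\beta_\star}2+\frac{T(\nu)}8 .$$
Equality holds if $\beta_\bullet=0$ and $\beta_x=1\{\nu_x>1/N\}$ on rare types. The constraint $\gamma_0=1/4$ is then met by some $\beta_\circ\in[1/3,2/3]$. Hence
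$$\beta^-=2\gamma_1-\tfrac12-\tfrac14T(\nu)\in[0,\tfrac12].\tag{3}$$
Let $P_{\nu,\gamma_1}$ be the law with this extremal $\beta$, so that its true $\beta_\star$ equals $\beta^-$.

Now set $\beta_\circ=1/3$ and $\beta_x=0$ on rare types, and vary $\beta_\bullet,\beta_\star$. This attains every pair $(\gamma_0',\gamma_1')\in[1/8,5/8]^2$. The distance between the corresponding $(L,Y)$ arrays is $|\gamma_0'-\gamma_0|+|\gamma_1'-\gamma_1|$. So $P_{\nu,\gamma_1}$ has margin $1/8$ and belongs to $\mathcal P(N+3)$.

For uniform $\nu$ and $\gamma_1=1/2$, the rare types say nothing about $L$, and $\beta^-=1/2$. As $n,m\to\infty$, our interval recovers this value whenever $N=o(n\log n)$. The likelihood envelope does not when $N\asymp n$.

If the rare types are replaced by a continuum, uniformly distributed under both values of $L$, the identified lower bound is still $1/2$. But $\Theta$ allows $Y=L$ on the continuum, which gives $\beta_\star=1/4$. By Lemma 1, every confidence set valid over all Markov laws includes that value with probability at least $1-\delta$, at every sample size.

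## 5 Conclusions

Markov Link Intervals can be made valid in finite samples with no restriction on $X$ or on the ratio of the sample sizes. For binary $L,Y$ under a uniform margin condition, the number of $(L,X)$ observations needed for a fixed small error has order $N_X/\log N_X$. For general measurements, the attainable limit is determined by the atoms of $X$.

These results concern statistical accuracy. We have not optimized the constants, studied computation, or run experiments. The optimal dependence on $N_L$ and $N_Y$ remains open, as do the rates for continuous $X$ under smoothness assumptions.

## A Details of the construction

Write $K=N_L$, let $e_\ell$ be the coordinate vectors of $\mathbb R^K$, and put
$$\phi_{a,j}(u)=\max_y\sum_\ell a_{\ell jy}u_\ell .$$
This function is convex, positively homogeneous, and 1-Lipschitz in $\ell_1$.

A law contributing to $\mathcal Z$ chooses one distribution of $Y$ for each atom $x$, and one for each pair $(\ell,x)$ with $x\notin A$. The atoms contribute a continuous affine image of a product of simplices. The rest contributes the polytope of nonnegative arrays with prescribed sums over $y$. So $\mathcal Z$ is convex and compact. With $\theta_x=P(L=\cdot\mid X=x)$, maximizing over these choices gives
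$$s(a)=\sum_{x\in A}p(x)\,\phi_{a,g(x)}(\theta_x)+\mathbb E\big[1\{X\notin A\}\,\phi_{a,g(X)}(e_L)\big].\tag{4}$$
We estimate this in four steps.

**1. Build a band-limited upper approximation.** Let $\kappa$ be a radial Schwartz probability density on $\mathbb R^K$, with $\kappa\le\kappa(0)$ and Fourier transform supported in the unit ball. For example, square and normalize the Fourier transform of a smooth nonnegative radial bump supported in the ball of radius $1/2$. Let $W\sim\kappa$ and $\mu=1+\mathbb E|W|$. Define
$$\rho(v)=\frac{\kappa(v)}{\kappa(0)},\qquad b(v)=\frac1{\max(1,|v|)},\qquad\vartheta(v)=\Big(\frac{v_\ell^2}{|v|^2}\Big)_{\ell\le K},$$
with $\vartheta(0)$ uniform. Set
$$H_{a,j,\ell}(v)=\rho(v)\,\phi_{a,j}(e_\ell)+(1-\rho(v))\,\mathbb E\big[\phi_{a,j}(\vartheta(v+W))+4\mu^2b(v+W)\big].\tag{5}$$
This function is bounded, continuous, and even in each coordinate. The expectation is the convolution of a bounded function with $\kappa$. Hence the distributional Fourier transform of $H_{a,j,\ell}$ is supported in the ball of radius 2.

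**2. Remove Gaussian noise.** Fix a smooth radial $\eta$, equal to one on the ball of radius $5/2$ and zero outside the ball of radius 3. Let $k_t$ have Fourier transform $\hat k_t(\xi)=\eta(\xi/\sqrt t)e^{|\xi|^2/2}$. Integration by parts gives
$$(1+|w|^2)^{K+1}|k_t(w)|\le\int\big|(1-\nabla^2)^{K+1}\hat k_t\big|\,d\xi .$$
The right side is at most a polynomial in $t$ times $e^{9t/2}$. Therefore
$$\int(1+|w|)\,|k_t(w)|\,dw\le Ce^{5t}.\tag{6}$$
Define
$$F_{t,a,j,\ell}(z)=\int k_t(w)\,H_{a,j,\ell}\big(\sqrt t\,(z-w)\big)\,dw,$$
which is even in each coordinate. Let $\zeta\sim N(0,I_K)$. The convolution of $k_t$ with the density of $\zeta$ has Fourier transform $\eta(\xi/\sqrt t)$. This equals one near the spectrum of $z\mapsto H_{a,j,\ell}(\sqrt t\,z)$, so
$$\mathbb EF_{t,a,j,\ell}(z+\zeta)=H_{a,j,\ell}(\sqrt t\,z).\tag{7}$$

**3. Convert counts to Gaussian observations.** For a vector $\mathbf c$ of $K$ nonnegative integers, put $G_{t,a,j,\ell}(\mathbf c)=\mathbb EF_{t,a,j,\ell}(Z)$. Here the $Z_i\ge0$ are independent and $Z_i^2\sim\chi^2_{2\mathbf c_i+1}$.

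Suppose the $\mathbf c_i$ are themselves independent Poisson variables with means $z_i^2/2$. Then
$$(Z_i)_{i\le K}\ \overset d=\ (|z_i+\zeta_i|)_{i\le K}.\tag{8}$$
This is the classical mixture representation of the noncentral chi-square law. Indeed, the squares on both sides have Laplace transform $(1+2\lambda)^{-1/2}\exp\{-\lambda z_i^2/(1+2\lambda)\}$.

**4. Split the sample.** Let $n_1=\lfloor n/2\rfloor$, and draw $n'\sim\mathrm{Poisson}(n/4)$ independently of the data. If $n'>n_1$, omit the constraints (2). Otherwise let
$$\mathbf c(x)_\ell=\#\{i\le n':L_i=\ell,\ X_i=x\},\qquad \hat s_t(a)=\frac1{n-n_1}\sum_{i=n_1+1}^nG_{t,a,g(X_i),L_i}\big(\mathbf c(X_i)\big).$$

For the analysis only, we also define $\hat s_t$ when $n'>n_1$. To do so, extend the first $n_1$ observations by fresh independent draws before forming the counts. The counts at atoms are then independent Poisson variables, and all counts are independent of the last $n-n_1$ observations.

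## B Proofs

### Lemma 1 (Only atoms help)

*Proof.* Let $Q$ be Markov on atoms, with the observable marginals of $P$ and with table $\tau$. Partition the event $\{X\notin A\}$ according to the cells of the table. For each part $E$ with $Q(E)>0$, draw $M$ independent triples from $Q(\cdot\mid E)$ and give each mass $Q(E)/M$. Keep $Q$ unchanged on $\{X\in A\}$. Call the resulting random law $Q_M$.

The table of $Q_M$ is exactly $\tau$. Almost surely the drawn values of $X$ are distinct and lie outside $A$, so each determines $(L,Y)$. Thus $Q_M$ is Markov, and under it the confidence set contains $\tau$ with probability at least $1-\delta$.

Draw $n+m$ triples from $Q_M$, and replace each repeated selection of one of the new support points by a fresh draw from the corresponding $Q(\cdot\mid E)$. After averaging over $Q_M$, the modified triples are i.i.d. from $Q$. A replacement occurs with probability at most $(n+m)^2/M$. Since $Q$ and $P$ give the data the same law, the probability of containing $\tau$ under $P$ is at least $1-\delta-(n+m)^2/M$. Let $M\to\infty$. □

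### Lemma 2 (Failure of likelihood envelopes)

*Proof.* Use $P_{\nu,1/2}$ with $\nu$ uniform. Let $\hat\alpha_\ell$ and $\hat\gamma_\ell$ be the empirical versions of $\alpha_{\ell,\cdot}$ and $\gamma_\ell$. Let $B$ be the set of rare types never observed with $L=0$.

The fraction $|B|/N$ has mean $(1-1/(16N))^n$. By the Efron–Stein inequality its variance is at most $n/N^2\to0$. Given the $L_i$ and the observations with $L=0$, the quantity $\hat\alpha_1(B)$ is a binomial proportion with mean $|B|/(8N)$. Thus
$$\hat\alpha_0(B)=0,\qquad\hat\alpha_1(B)=\tfrac18e^{-n/(16N)}+o_P(1).$$
Put $\hat\beta_x=1\{x\in B\}$ on rare types, $\hat\beta_\bullet=0$, and
$$\hat\beta_\circ=\frac{\hat\gamma_0}{\hat\alpha_0(\circ)}=\frac23+o_P(1),\qquad\hat\beta_\star=\frac{\hat\gamma_1-\hat\alpha_1(\circ)\hat\beta_\circ-\hat\alpha_1(B)}{\hat\alpha_1(\star)}=\frac12-\frac14e^{-n/(16N)}+o_P(1).$$
With probability tending to one these lie in $[0,1]$. The pair $(\hat\alpha,\hat\beta)$ reproduces both empirical conditional distributions exactly. Together with the pooled empirical law of $L$, it therefore maximizes the likelihood. □

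### Theorem 3 (Lower bound on excess length)

*Proof.* Use the laws of Section 4 with $N=N_X-3$. It suffices to prove the bound for each of the two terms separately. Constants in this proof are absolute.

*The term in $m$.* Take $\nu$ uniform and $h=1/(8\sqrt m)$. The Kullback–Leibler divergence of the data law under $P_{\nu,1/2-h}$ from that under $P_{\nu,1/2}$ is at most $2mh^2=1/32$. By Pinsker's inequality their total variation distance is at most $1/8$. By (3) and coverage, $\hat\beta^-\le1/2-2h$ has probability at least $1-\delta$ under the first law. It has probability at least $7/8-\delta$ under the second, where $\beta^-=1/2$.

*Two priors for the term in $n$.* Let $f$ be the probability density on $\mathbb R$ proportional to $(\sin(w/4)/w)^4$. It has finite variance. Its Fourier transform $\hat f$ is nonnegative and supported in $[-1,1]$. It extends to an entire function satisfying
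$$|f(w+iy)|\le Ce^{|y|}(1+|w|)^{-4}.$$
Since $\hat f(2)=0$, both $f_\pm(w)=(1\pm\cos2w)f(w)$ are even probability densities. Let $M_\pm=\int|w|f_\pm(w)\,dw$. The identity $|w|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi w)\,\xi^{-2}d\xi$ gives
$$M_--M_+=\frac1\pi\int\frac{\hat f(\xi-2)+\hat f(\xi+2)}{\xi^2}\,d\xi=:3\Delta>0.$$

For a small absolute constant $h_0$, now set
$$\omega=4\sqrt{\log N},\qquad h=\min\Big\{h_0,\ \frac1\omega\sqrt{\frac N{200n}}\Big\},\qquad z_0=\frac1{h\omega}.$$
Under the prior $\pm$, draw $V_1,\dots,V_N$ independently from $f_\pm$. Put $u_x=(z_0+V_x/\omega)^2$ and $\nu_x=u_x/\sum_{x'}u_{x'}$, and use the law $P_{\nu,1/2}$. With bars denoting averages over $x$,
$$\frac{T(\nu)}h=\frac{N^{-1}\sum_x\big|V_x-\overline V+\frac h2(V_x^2-\overline{V^2})\big|}{1+2h\overline V+h^2\overline{V^2}} .$$
The numerator differs from $\overline{|V|}$ by at most $|\overline V|+h\overline{V^2}$. The denominator equals $\sum_xu_x/(Nz_0^2)$, and $Nz_0^2\ge200n$. By the law of large numbers we can fix $h_0$ and $N_0$ so that, under either prior, with probability at least $0.99$,
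$$|T(\nu)/h-M_\pm|\le\Delta\qquad\text{and}\qquad\sum_xu_x\ge100n.\tag{9}$$

*The priors are hard to distinguish.* Given $u$, let $J_x\sim\mathrm{Poisson}(u_x)$ independently. Write $\psi_k(z)=e^{-z^2}z^{2k}/k!$. The total variation distance between the two marginal laws of $J_x$ is at most
$$\sum_{k\ge0}\Big|\int\psi_k(z_0+w/\omega)\,e^{2iw}f(w)\,dw\Big|.$$
For complex $z$ we have $\sum_k|\psi_k(z)|=e^{2(\operatorname{Im}z)^2}$. Shift each contour to $\operatorname{Im}w=y=\omega^2/4$, as the decay of $f$ permits. The sum is then at most
$$C\exp(2y^2/\omega^2-2y+y)=Ce^{-\omega^2/8}=CN^{-2}.$$
The $J_x$ are marginally independent, so the two laws of $(J_x)_{x\le N}$ are within $C/N$ in total variation.

If $\sum_xJ_x\ge n$, list each $x$ exactly $J_x$ times, in random order. Given $u$ and the total count, the first $n$ entries are i.i.d. from $\nu$. From them both datasets can be simulated, because every other ingredient of the data law is fixed. By (9) and Chebyshev's inequality, $\sum_xJ_x<n$ has probability at most $0.03$. After enlarging $N_0$, the two marginal laws of the data are therefore within $C/N+0.06\le0.1$.

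*Conclusion.* Put $\beta^*=\frac12-\frac h4(M_--\Delta)$. By (3), (9) and coverage, $\hat\beta^-\le\beta^*$ has probability at least $0.99-\delta$ under the prior $-$. It therefore has probability at least $0.89-\delta$ under the prior $+$. Under the latter prior, $\beta^-\ge\beta^*+h\Delta/4$ with probability at least $0.99$. Hence for some $\nu$ the excess is at least $h\Delta/4$ with probability at least $0.88-\delta>1/2$. Finally, $h$ has order $\min\{1,\sqrt{N_X/(n\log N_X)}\}$. □

### Theorem 4 (Finite-sample coverage and concentration)

*Proof.* We use Lemmas 7 and 8, proved below. Take $C_0=eC_1$, with $C_1$ from Lemma 8. Apply that lemma and Markov's inequality with $q=\Lambda+t\le\Lambda e^t$. Outside an event of probability at most $\sum_{t\ge1}e^{-\Lambda-t}\le e^{-\Lambda}$,
$$\sup_a|\hat s_t(a)-\mathbb E\hat s_t(a)|\le C_0\Lambda e^{6t}/\sqrt n\qquad\text{for all }t.\tag{10}$$
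Also $\mathbb E\|\hat P_{LY}-P_{LY}\|_1\le\sqrt{N_LN_Y/m}$, and one observation changes this norm by at most $2/m$. By McDiarmid's inequality, the norm is at most the right side of (1), except with probability at most $e^{-\Lambda}$. Work on these two events.

If $\tau\in\Theta$, then (1) holds. By Lemma 7, $\langle a,\tau\rangle\le s(a)\le\mathbb E\hat s_t(a)$, so (10) gives (2). Thus $\Theta\subseteq\hat\Theta$.

If $\tau\in\hat\Theta$, the triangle inequality gives $\|\tau^{LY}-P_{LY}\|_1\le r'$. Since $\mathcal Z$ is convex and compact, the minimax theorem gives
$$\operatorname{dist}(\tau,\mathcal Z)=\max_a\{\langle a,\tau\rangle-s(a)\}.$$
By (2), (10) and Lemma 7 this is at most $r$, provided the constraints (2) were imposed.

Those constraints are omitted with probability at most $(e/4)^{n/4}\le e^{-n/11}$. If $n\ge11\Lambda$, this is at most $e^{-\Lambda}$. If $n<11\Lambda$, then $r\ge2$ for $C\ge1$, and the distance bound is automatic. The total failure probability is at most $3e^{-\Lambda}<\delta$.

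If $X$ takes at most $N_X$ values, the sum in $r$ is at most $\sqrt{N_X/(nt)}$ by Cauchy–Schwarz. Choose $t=\lceil(\log N_X)/24\rceil$. Then $e^{6t}\le e^6N_X^{1/4}\le C\sqrt{N_X/\log N_X}$, which gives the last claim. □

### Corollary 5 (Convergence of the intervals)

*Proof.* Let $\delta=1/\min(n,m)$ and $n,m\to\infty$. Then $r'\to0$. Taking $t=1$ and using dominated convergence shows that $r\to0$. The compact sets $\Theta(\varepsilon,\varepsilon)$ decrease to $\Theta$ as $\varepsilon\downarrow0$, so they converge to it in Pompeiu–Hausdorff distance. Theorem 4 now gives $D\to0$ in probability.

1. Given $\tau\in\Theta(r,r')$, choose $\tau'\in\mathcal Z$ within distance $r$. Then $d=\|\tau'^{LY}-P_{LY}\|_1\le r+r'$. If $d=0$ we are done. Otherwise the margin condition provides $\tau''\in\mathcal Z$ with
$$\tau''^{LY}=P_{LY}-(\sigma/d)(\tau'^{LY}-P_{LY}).$$
The table $(\sigma\tau'+d\tau'')/(\sigma+d)$ lies in $\Theta$ and is within $2d/\sigma$ of $\tau'$.

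2. Here $\mathcal Z$ is a polytope, so $\Theta$ is the solution set of a finite, feasible linear system. Hoffman's theorem [19] bounds the distance to such a set by a constant times the largest constraint violation. On $\Theta(r,r')$ the violations are at most a constant times $r+r'$.

3. Let $w=P(g(X)=j)$. The bound is trivial if $D>w/2$. Otherwise take $\tau'\in\hat\Theta$ and $\tau\in\Theta$ within distance $D$, and let $R\in[0,1]$ be the ratio at $\tau$. The denominator $w'$ at $\tau'$ is at least $w/2$. The ratios differ by
$$\frac1{w'}\Big|\sum_{\ell,y'}(1\{y'=y\}-R)(\tau'-\tau)_{\ell jy'}\Big|\le\frac{2D}w.\qquad\square$$

### Theorem 6 (General measurement spaces)

*Proof.* The proof of Lemma 1 did not use finiteness of $L$ or $Y$, so the first claim holds.

Extend $L^{(1)},Y^{(1)}$ to refining sequences of finite measurable labelings $L^{(i)},Y^{(i)}$ that separate points. Each triple $(L^{(i)},X,Y^{(i)})$ is Markov. Let $\Theta^{(i)}$ and $\hat\Theta^{(i)}$ be its sets from Theorem 4, with error probability $\delta2^{-i}$. Let $\Pi_i$ sum its tables down to the original labels, and define
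$$\hat\Theta_\infty=\bigcap_{i\ge1}\Pi_i\hat\Theta^{(i)}.$$
Coarsening $L$ and $Y$ preserves independence on atoms. So the compact sets $\Pi_i\Theta^{(i)}$ decrease and contain $\Theta$. Coverage follows from a union bound.

For each fixed $i$, the argument of Corollary 5 shows that $\Pi_i\hat\Theta^{(i)}\to\Pi_i\Theta^{(i)}$ in probability. Decreasing compact sets converge to their intersection. It therefore remains to prove that $\bigcap_i\Pi_i\Theta^{(i)}\subseteq\Theta$.

Take $\tau$ in this intersection, and for each $i$ choose a law $Q_i$ of $(L^{(i)},X,Y^{(i)})$ witnessing its membership. Choose refining finite labelings $X^{(k)}$ that separate points, with $X^{(1)}=g(X)$ and with each atom eventually given a label of its own. Along a diagonal subsequence, the law of $(L^{(k)},X^{(k)},Y^{(k)})$ under $Q_i$ converges for every $k$.

The limits are consistent. By Kolmogorov's extension theorem they define a law on triples of label sequences, whose $(L,X)$ and $(L,Y)$ marginals are those induced by $P$. By the Lusin–Souslin theorem, the map from a point to its label sequence is a Borel isomorphism onto a Borel set. So this law pulls back to a law $Q$ with $Q_{LX}=P_{LX}$, $Q_{LY}=P_{LY}$ and $\tau(Q)=\tau$.

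For an atom $x$ and label cells $E,E'$, and all large $i$,
$$p(x)\,Q_i(L\in E,X=x,Y\in E')=Q_i(L\in E,X=x)\,Q_i(X=x,Y\in E').$$
This identity passes to the limit. The label cells generate the Borel $\sigma$-fields, and their nonempty intersections are again cells. Hence $Q$ is Markov on atoms and $\tau\in\Theta$. □

### Auxiliary lemmas

We use the notation of Appendix A. Put
$$z_x=\Big(\sqrt{nP(L=\ell,X=x)/2}\Big)_{\ell\le K}.$$
Then $|z_x|^2=np(x)/2$, and $\mathbf c(x)_\ell$ is Poisson with mean $z_{x,\ell}^2/2$. For $v\ne0$ and any $v'$,
$$\|\vartheta(v')-\vartheta(v)\|_1\le\frac{4|v'-v|}{|v|},\qquad|b(v')-b(v)|\le\frac{|v'-v|}{|v|},\qquad|\rho(v')-\rho(v)|\le\frac{C|v'-v|}{|v|}.\tag{11}$$
The first bound is trivial for $v'=0$. Otherwise Cauchy–Schwarz bounds its left side by $2\big|v'/|v'|-v/|v|\big|\le4|v'-v|/|v|$. The second holds because $1/b$ is 1-Lipschitz. The third is trivial if $|v'-v|\ge|v|/2$, and otherwise follows from $|\nabla\rho(u)|\le C/|u|$.

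**Lemma 7 (One-sided bias).** *For all $a$ and $t$,*
$$0\le\mathbb E\hat s_t(a)-s(a)\le C\sum_{x\in A}\min\Big(p(x),\sqrt{\frac{p(x)}{nt}}\Big).$$

*Proof.* By (7), (8) and the evenness of $F$,
$$\mathbb E\hat s_t(a)=\mathbb EH_{a,g(X),L}(\sqrt t\,z_X).$$
Off $A$ we have $z_X=0$, and $H_{a,j,\ell}(0)=\phi_{a,j}(e_\ell)$. This part agrees exactly with (4).

Fix an atom $x$. Write $\phi=\phi_{a,g(x)}$ and $v=\sqrt t\,z_x$, so that $\vartheta(v)=\theta_x$. By (11),
$$\big|\mathbb E\phi(\vartheta(v+W))-\phi(\theta_x)\big|\le\min(2,4\mu/|v|)\le4\mu\,b(v).$$
Also $b(v)/(1+|w|)\le b(v+w)\le(1+|w|)\,b(v)$. With Jensen's inequality, this gives
$$b(v)/\mu\le\mathbb Eb(v+W)\le\mu\,b(v).$$
The expectation in (5) therefore lies between $\phi(\theta_x)$ and $\phi(\theta_x)+Cb(v)$.

By convexity, $\sum_\ell\theta_{x,\ell}\,\phi(e_\ell)$ lies between $\phi(\theta_x)$ and $\phi(\theta_x)+2$. Since $0\le\rho\le\min(1,Cb)$, we obtain
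$$0\le\sum_\ell\theta_{x,\ell}H_{a,g(x),\ell}(v)-\phi(\theta_x)\le Cb(v).$$
Multiply by $p(x)$ and sum, using $|v|^2=tnp(x)/2$. □

**Lemma 8 (Uniform fluctuations).** *For all $t$ and all $q\ge2$,*
$$\Big\|\sup_a|\hat s_t(a)-\mathbb E\hat s_t(a)|\Big\|_{L^q}\le C_1\,q\,e^{5t}/\sqrt n .$$

*Proof.* Let $\epsilon_i$ denote independent random signs. We use Lemma 9 below and the symmetrization inequality [20, Section 2.3]. For independent processes $\xi_i(a)$ and any deterministic functions $d_i(a)$, the latter states that
$$\Big\|\sup_a\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\Big\|_{L^q}\le2\Big\|\sup_a\Big|\sum_i\epsilon_i(\xi_i-d_i)\Big|\Big\|_{L^q}.$$

First consider $\hat s_t-\mathbb E[\hat s_t\mid\mathbf c]$. Given the counts, $\hat s_t$ is an average of at least $n/2$ independent terms. Each term has the form
$$\mathbb E_Z\int k_t(w)\,H_{a,j,\ell}(\sqrt t(Z-w))\,dw.$$
Symmetrize, move both integrals outside the norm by Minkowski's inequality, and apply (12). The supremum has $L^q$ norm at most $C\sqrt{q/n}\int|k_t|$.

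Next, only finitely many non-atoms have nonzero counts, and they form a null set. Hence
$$\mathbb E[\hat s_t(a)\mid\mathbf c]-\mathbb E\hat s_t(a)=\sum_\ell\sum_{x\in A}P(L=\ell,X=x)\big\{G_{t,a,g(x),\ell}(\mathbf c(x))-\mathbb EG_{t,a,g(x),\ell}(\mathbf c(x))\big\}.$$
Treat each $\ell$ separately. The series converges uniformly in $a$ and in the counts, so it suffices to bound its finite partial sums.

By conditional Jensen and (8), the norm of the supremum does not decrease when $G(\mathbf c(x))$ is replaced by $F(z_x+\zeta_x)$, with independent standard Gaussian vectors $\zeta_x$. Symmetrize, subtracting from each $F(z_x+\zeta_x)$ the deterministic quantity $H(\sqrt t\,z_x)\int k_t$. Move the integral over $w$ outside the norm. Given the $\zeta_x$, apply (13) with
$$v_x=\sqrt t\,z_x,\qquad v_x'=\sqrt t\,(z_x+\zeta_x-w),$$
and weights $P(L=\ell,X=x)\le p(x)$. Since $t\ge1$ and $p(x)^2/|z_x|^2=2p(x)/n$, the resulting bound is
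$$C\sqrt{\frac qn}\int|k_t(w)|\ \Big\|\Big(\sum_xp(x)(1+|\zeta_x-w|)^2\Big)^{1/2}\Big\|_{L^q}dw .$$
By Minkowski's inequality in $L^{q/2}$ and $\sum_xp(x)\le1$, the inner norm is at most $C\sqrt q\,(1+|w|)$. Adding the two contributions and using (6) proves the lemma. □

**Lemma 9 (Signed sums).** *Fix finitely many weights $w_i\ge0$, labels $j_i,\ell_i$, and points $v_i'\in\mathbb R^K$ and $v_i\in\mathbb R^K\setminus\{0\}$. Write $H_{a,i}=H_{a,j_i,\ell_i}$. For $q\ge2$,*
$$\Big\|\sup_a\Big|\sum_i\epsilon_iw_iH_{a,i}(v_i')\Big|\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_iw_i^2\Big)^{1/2},\tag{12}$$
$$\Big\|\sup_a\Big|\sum_i\epsilon_iw_i\{H_{a,i}(v_i')-H_{a,i}(v_i)\}\Big|\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_iw_i^2\frac{(1+|v_i'-v_i|)^2}{|v_i|^2}\Big)^{1/2}.\tag{13}$$

*Proof.* We use the following standard fact. If $\mathcal S$ is a class of sets of finite VC dimension $V$, then for any points $u_i$ and real numbers $d_i$,
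$$\Big\|\sup_{S\in\mathcal S}\Big|\sum_i\epsilon_id_i1\{u_i\in S\}\Big|\Big\|_{L^q}\le C_V\sqrt q\,\Big(\sum_id_i^2\Big)^{1/2}.\tag{14}$$
This is the sub-Gaussian chaining bound combined with the uniform covering bound for VC classes, applied to the measure with masses proportional to $d_i^2$ [20, Sections 2.2 and 2.6].

We first show that, for any $u_i,u_i'\in\mathbb R^K$,
$$\Big\|\sup_a\Big|\sum_i\epsilon_i\{\phi_{a,j_i}(u_i')-\phi_{a,j_i}(u_i)\}\Big|\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_i|u_i'-u_i|^2\Big)^{1/2}.\tag{15}$$
Let $S_{a,j,y}$ be the set of $u$ at which $y$ is the smallest maximizer in the definition of $\phi_{a,j}(u)$. It is cut out by $N_Y-1$ strict or weak linear inequalities. These sets therefore form a VC class whose dimension is bounded in terms of $K$ and $N_Y$. Integrating the piecewise linear function $\phi_{a,j}$ along a segment gives
$$\phi_{a,j}(u')-\phi_{a,j}(u)=\sum_{\ell,y}a_{\ell jy}(u'-u)_\ell\int_0^11\{u+\lambda(u'-u)\in S_{a,j,y}\}\,d\lambda .$$
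Use $|a_{\ell jy}|\le1$, and apply (14) for each $\ell,j,y,\lambda$ to the indices with $j_i=j$. Minkowski's inequality then yields (15).

By homogeneity,
$$H_{a,j,\ell}(v)=\mathbb E_W[\phi_{a,j}(U_1)+\phi_{a,j}(U_2)+U_3],$$
where
$$U_1=\rho(v)e_\ell,\qquad U_2=(1-\rho(v))\,\vartheta(v+W),\qquad U_3=4\mu^2(1-\rho(v))\,b(v+W).$$
These quantities do not depend on $a$ and are bounded by $C$. When $v$ is replaced by $v'$, each changes by at most
$$C(1+|W|)\,\frac{1+|v'-v|}{|v|}.$$
To see this, use (11), comparing the values at both $v+W$ and $v'+W$ with the value at $v$.

For fixed $W$, apply (15) to the vectors $w_iU_1$ and $w_iU_2$, and apply Khintchine's inequality to the scalars $w_iU_3$. Integrating over $W$ by Minkowski's inequality gives (13). The same argument with $u_i=0$ in (15), using only boundedness of the $U$'s, gives (12). □
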